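# Noisy observations of a diffusion with Lévy jumps: the pointwise minimax rate for the local volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion with bounded drift and additive Lévy jumps is observed at $n$ equally spaced times in $[0,1]$, with independent Gaussian errors of known standard deviation $\tau\in[n^{-1/2},1]$. Its squared volatility $\sigma^2(\cdot)$ lies in a Hölder ball of order $s>0$ and is bounded away from zero. Its unknown Lévy measure satisfies a fixed bound on $\int(|z|^r\wedge1)\,\nu(dz)$, with $r<2$. Put $\Delta=\tau/\sqrt n$. We prove that, on the event that the local time at $x$ exceeds a given positive level, the minimax rate for $\sigma^2(x)$ is
$$\Delta^{s/(2s+1)}\vee(\Delta/\log n)^{s/2}\vee(\Delta/\log n)^{(2-r)/2}.$$
The middle term is a limit on spatial resolution, present even without jumps. The estimators are tuned with knowledge of the class.

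## 1 Introduction

We consider the problem of recovering the function $\sigma^2$ in
$$dX_t=a(X_t)\,dt+\sigma(X_t)\,dW_t+dJ_t,\qquad t\in[0,1],\tag{1.1}$$
where $W$ is a Brownian motion and $J$ is a pure jump Lévy process, from the observations
$$Y_i=X_{i/n}+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.2}$$
When $X$ is a short rate or a log-price, the errors $\varepsilon_i$ represent market microstructure. They become important at the high frequencies needed to tell jumps from diffusive movements.

With exact observations and $J=0$, kernel estimation of $\sigma^2$ goes back to Florens-Zmirou (1993). Hoffmann (1999) obtained the minimax rate $n^{-s/(2s+1)}$ over suitable classes of smoothness $s$. The paper we set out to improve, cited as [S], allows Lévy jumps. Its Theorems 3.4 and 3.7 state that a threshold kernel estimator is consistent when $a\in C^2$, $\sigma\in C^3$ and $X$ is observed exactly. Mancini and Renò (2011) and Song and Wang (2017) prove central limit theorems for jumps of finite variation, again without errors. For constant $\sigma$, Jacod and Reiß (2014) show that jumps of activity $r>1$ limit the rate to $(n\log n)^{-(2-r)/2}$.

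With errors, Gloter and Jacod (2001) treat parametric models. The nonparametric minimax theory concerns volatility as a function of *time*, for which the rate is $n^{-s/(4s+2)}$ (Munk and Schmidt-Hieber, 2010; Hoffmann et al., 2012). Bull (2014) and Jacod and Todorov (2018) handle noise and jumps together, also in the time domain. Schmisser (2012) estimates a state-dependent $\sigma^2$ from noisy data on a continuous stationary diffusion over a growing time span. We know of no matching upper and lower bounds for (1.1)–(1.2), even when $J=0$.

Theorem 3.1 gives such bounds, logarithms included, for every $s>0$ and $r\in[0,2)$, under the assumptions stated in the abstract. For a fixed noise level there are three regimes.

| Range | Minimax rate for $\sigma^2(x)$ |
|---|---|
| $s\ge\frac12$ and $r\le\frac{2s+2}{2s+1}$ | $n^{-s/(4s+2)}$ |
| $s<\frac12$ and $r\le2-s$ | $(\sqrt n\log n)^{-s/2}$ |
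| all other $(s,r)$ | $(\sqrt n\log n)^{-(2-r)/2}$ |

These rates are also attained for centred i.i.d. errors of unknown law with bounded fourth moment (Proposition 3.4).

The second regime arises because the state, unlike time, is itself observed with error. For its lower bound we show that the phase of a rapidly oscillating $\sigma^2$ cannot be detected. For its upper bound we invert the blurring of the state down to the scale at which this obstruction appears.

Several ingredients are borrowed:

- Pre-averaging is that of Jacod et al. (2009).
- Reading volatility from an empirical characteristic function follows Jacod and Reiß (2014) and, for pre-averaged data, Bull (2014) and Jacod and Todorov (2018).
- Deconvolution weights in regression come from Fan and Truong (1993).
- The two Lévy measures in our jump lower bound adapt the construction of Jacod and Reiß.

## 2 Assumptions and preliminary results

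**Assumption 2.1** $X$ is a weak solution of (1.1) with deterministic $X_0$, on a space whose filtration $(\mathcal F_t)$ satisfies the usual conditions. The process $J$ has Lévy measure $\nu$, and its jumps of size at most one are compensated. The functions $a$ and $\sigma>0$ are Borel. With $c=\sigma^2$ and a constant $A\ge3$,
$$|a|\le A,\qquad A^{-1}\le c\le A,\qquad \int(z^2\wedge1)\,\nu(dz)\le A.$$
The errors are i.i.d. $N(0,\tau^2)$ and independent of $\mathcal F_1$, and $\tau=\tau_n\in[0,1]$ is known.

**Definition 2.2** Let $s>0$, $r\in[0,2)$ and $p=\lceil s\rceil-1$. For given $A$, $X_0$ and $\tau$, the class $\mathcal C(s,r)$ consists of the models in Assumption 2.1 such that:

- $c$ has $p$ derivatives, each bounded by $A$;
- $|c^{(p)}(y)-c^{(p)}(y')|\le A|y-y'|^{s-p}$;
- $\int(|z|^r\wedge1)\,\nu(dz)\le A$.

Fix $x\in\mathbb R$. We use the following notation.

- $c_0=c(x)$, $\sigma_0=\sigma(x)$ and $q=(2-r)\wedge1$. Note that $\mathcal C(s,r)\subset\mathcal C(s,2-q)$.
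- $\delta=1/n$, $t_i=i\delta$, $\Delta=(\tau/\sqrt n)\vee\delta$, $b=\sqrt\Delta$ and $k=\lceil n\Delta\rceil$. Then $\Delta\le k\delta\le2\Delta$, $\tau^2/k\le\Delta$ and $\log(1/\Delta)\asymp\log n$.
- $\bar Y_i=k^{-1}\sum_{l=0}^{k-1}Y_{i-l}$, and $\bar\varepsilon_i$ is defined likewise. The symbol $\sum_i$ runs over $k\le i\le n-2k$.
- $\mathcal H_i=\mathcal F_{t_i}\vee\sigma(\varepsilon_1,\dots,\varepsilon_i)$.
- $K(y)=(1-|y|)^+$, and $f_h(y)=f(y/h)/h$ for any function $f$.
- $\Lambda^y$ is the semimartingale local time of $X$ at level $y$ and time 1, and $L^y=\Lambda^y/c(y)$. Thus $\int_0^1f(X_t)\,dt=\int f(y)L^y\,dy$.

Throughout, $n$ is large. The symbols $\lesssim$ and $O_P$ are uniform over the class under consideration.

By Doob's inequality, after setting aside the jumps larger than one,
$$E\Big[\sup_{t'\le t}|X_{t_j+t'}-X_{t_j}|^2\wedge1\,\Big|\,\mathcal H_j\Big]\lesssim t.\tag{2.1}$$
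Define
$$D_i=\sup_{t_{i-k}\le t\le t_{i+2k}}|X_t-X_{t_{i-k}}|+|\bar\varepsilon_i|.$$
Then $E[D_i^2\wedge1\mid\mathcal H_{i-k}]\lesssim\Delta$, and $|\bar Y_i-X_t|\le2D_i$ for $t$ in this window.

The next three lemmas are proved in the Appendix.

**Lemma 2.3** We have $EL^y\lesssim1$. For $d=|y-y'|\le1$,
$$E|L^y-L^{y'}|\lesssim|c(y)-c(y')|+\sqrt d+\int(|z|\wedge d)(|z|\wedge1)\,\nu(dz).$$
On $\mathcal C(s,r)$ the right side is $\lesssim d^{\min(s,q,1/2)}$.

**Lemma 2.4** Let $w\in\mathbb R$, $b\le h\le1$ and $\vartheta\in[0,1)$.

(a) $\delta\sum_{j=0}^{n-1}P(|X_{t_j}-w|\le h)\lesssim h$.

(b) If $D_j'\ge0$ and $E[(D_j')^2\wedge1\mid\mathcal H_j]\lesssim t$, then
$$\delta\sum_{j=0}^{n-1}E\big[(D_j'\wedge1)^\vartheta;\ h<|X_{t_j}-w|\le2D_j'\big]\lesssim t\,h^{\vartheta-1}.$$

(c) We have
$$\delta\sum_iE\big[(D_i\wedge1)^\vartheta;\ |X_{t_{i-k}}-w|\le h+D_i\big]\lesssim h\,b^\vartheta.$$
For $\vartheta=1$ the bound is $hb+\Delta\log n$. The event in this expectation contains $\{|\bar Y_i-w|\le h\}$.

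(d) If $f$ is 1-Lipschitz and vanishes outside $[-1,1]$, then
$$E\Big|\delta\sum_if_h(\bar Y_i-w)-\int_0^1f_h(X_t-w)\,dt\Big|\lesssim(b/h)^{1/2}.$$
The same holds with $X_{t_i}$ in place of $\bar Y_i$.

Part (d) is informative only when $h/b\to\infty$. The next lemma reaches the scale $b$ itself. Put
$$\varsigma^2(\gamma)=\gamma\,\delta\,\frac{(k-1)(2k-1)}{6k}+\frac{\tau^2}k.$$
This is the variance of $\bar Y_i-X_{t_i}$ when $X=\sqrt\gamma\,W$.

**Lemma 2.5** Consider $\mathcal C(s,r)$ with $s\le1/2$ and $q\ge s$, and put $\beta=s^2/40$.

(a) Let $t\ge\Delta$, $\sqrt t\lesssim R\le1$ and
$$\Theta=\sup_{t'\le t}\big|X_{t_j+t'}-X_{t_j}-\sigma_0(W_{t_j+t'}-W_{t_j})\big|.$$
On $\{|X_{t_j}-x|\le R\}$ we have $E[(\Theta/b)\wedge1\mid\mathcal H_j]\lesssim(t/\Delta)R^{s/2}$.

(b) Let $b\le h\le b\Delta^{-\beta}$. Suppose that $|F|\le1$, that $F(y,y')=0$ for $|y-x|>h$, and that
$$|F(y,y')-F(z,z')|\le\big((|y-z|+|y'-z'|)/b\big)^s.$$
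Then, with $G\sim N(0,\varsigma^2(c_0))$,
$$E\Big|\delta\sum_iF(\bar Y_i,X_{t_i})-L^x\int EF(y+G,y)\,dy\Big|\lesssim h\,\Delta^{\beta/2}.$$

## 3 Nonparametric estimation of the diffusion coefficient

**Theorem 3.1** Let $s>0$, $r\in[0,2)$, $\lambda>0$ and
$$\rho_n=\Delta^{s/(2s+1)}\vee(\Delta/\log n)^{s/2}\vee(\Delta/\log n)^{(2-r)/2}.$$

(i) For every sequence $\tau_n\in[0,1]$ there are estimators $\hat\sigma_n^2(x)$, depending on $s$, $r$, $A$ and $\tau_n$, such that
$$\lim_{M\to\infty}\limsup_n\sup_{\mathcal C(s,r)}P\big(|\hat\sigma_n^2(x)-\sigma^2(x)|>M\rho_n,\ L^x\ge\lambda\big)=0.$$

(ii) If $\tau_n\in[n^{-1/2},1]$, there is $\kappa_0>0$ such that
$$\liminf_n\ \inf_{T_n}\ \sup_{\mathcal C(s,r)}P\big(|T_n-\sigma^2(x)|\ge\kappa_0\rho_n,\ L^x\ge\lambda\big)>0,$$
where the infimum is over all estimators based on $Y_1,\dots,Y_n$.

All our estimators use the pre-averaged returns
$$Z_i=\bar Y_{i+2k}-\bar Y_{i+k}=\int_0^{2k\delta}v(t)\,dX_{t_i+t}+\bar\varepsilon_{i+2k}-\bar\varepsilon_{i+k}.$$
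Here $v(t)=\min(j-1,2k-j+1)/k$ for $t\in(t_{j-1},t_j]$. Put $V_t=\int_0^tv^2$ and $V=V_{2k\delta}\asymp\Delta$.

For a tuning parameter $u\ge1$, let $U=\sqrt{u/\Delta}$ and $e_i=\exp(\mathrm iUZ_i)$. Given weights $w_i$ with sum one, define
$$\hat\sigma_n^2(x)=-\frac2{U^2V}\Big(\log\Big|\sum_iw_ie_i\Big|+\frac{U^2\tau^2}k\Big).\tag{3.1}$$
We set the estimator equal to 1 if the weights or the logarithm are undefined.

Let $\Psi$ be the characteristic exponent of $J$, so that $Ee^{\mathrm i\xi J_t}=e^{t\Psi(\xi)}$. Put
$$\Phi=\exp\Big(\int_0^{2k\delta}\Psi(Uv(t))\,dt-\frac{U^2\tau^2}k\Big),\qquad\Phi_0=\Phi\,e^{-c_0U^2V/2}.$$
For an $\mathcal F_{t_i}$-measurable $\gamma\in[A^{-1},A]$, let
$$M_t=\exp\Big(\mathrm iU\int_0^tv\,dX_{t_i+\cdot}-\int_0^t\Psi(Uv)+\tfrac12\gamma U^2V_t\Big).$$
Itô's formula and the independence of the errors give
$$\frac{E[e_i\mid\mathcal H_i]}{\Phi e^{-\gamma U^2V/2}}=1+\int_0^{2k\delta}E\Big[M_t\Big(\mathrm iUv(t)a(X_{t_i+t})-\tfrac12U^2v(t)^2\big(c(X_{t_i+t})-\gamma\big)\Big)\Big|\,\mathcal H_i\Big]dt.\tag{3.2}$$

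The quantity $\psi(U)=U^{-2}\sup_{|\xi|\le U}|\Psi(\xi)|$ is bounded. It tends to zero for every Lévy measure, and it is $\lesssim U^{-q}$ on $\mathcal C(s,r)$. Hence $|M_t|$, $|\Phi|^{-1}$ and $|\Phi_0|^{-1}$ are at most $e^{Cu}$.

Put $R_n=\sum_iw_ie_i/\Phi_0-1$. Whenever $|R_n|\le1/2$, definition (3.1) gives
$$|\hat\sigma_n^2(x)-c_0|\lesssim|R_n|/u+\psi(U).\tag{3.3}$$

### 3.1 The case of ordinary kernel weights

Let $\mathbf P(y)=(1,y,\dots,y^p)^\top$, $\mathbf P_i=\mathbf P((\bar Y_i-x)/h)$ and $B=\delta\sum_iK_h(\bar Y_i-x)\mathbf P_i\mathbf P_i^\top$. The local polynomial weights are
$$w_i=\delta K_h(\bar Y_i-x)\,\mathbf P(0)^\top B^{-1}\mathbf P_i.\tag{3.4}$$

**Proposition 3.2** Use the weights (3.4), with $h\to0$ and $h/b\to\infty$.

(i) Under Assumption 2.1, let $c$ be continuous at $x$, and take $p=0$ and $u=1$. Then $\hat\sigma_n^2(x)\to\sigma^2(x)$ in probability on $\{L^x>0\}$.

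(ii) There is $C=C(A,s,r)$ such that, on $\mathcal C(s,r)$ and on $\{L^x\ge\lambda\}$,
$$\hat\sigma_n^2(x)-\sigma^2(x)=O_P\Big(e^{Cu}\big(h^s+\sqrt{\Delta/h}\big)+U^{-q}\Big),$$
provided the first term tends to zero. This also holds for $h=b$ when $s=1/2\le q$.

With $\tau=0$, part (i) gives the consistency asserted in [S], for a different estimator. It needs no derivatives of $a$ or $\sigma$. We read "$x$ is visited" as $L^x>0$.

*Proof.* **Step 1: the design.** By Lemmas 2.3 and 2.4(d), $B-L^x\int K\mathbf P\mathbf P^\top\to0$ in $L^1$, uniformly in case (ii). For $h=b$ and $s=1/2$, use instead Lemma 2.5(b) with $F(y,y')=K((y-x)/b)$. Thus $B^{-1}=O_P(1)$ on $\{L^x\ge\lambda\}$.

**Step 2: the stochastic error.** The variables $e_i-E[e_i\mid\mathcal H_i]$ are bounded and $\mathcal H_{i+2k}$-measurable. So in the sum below, terms at least $2k$ apart are orthogonal. For bounded $f$ supported in $[-h,h]$, Lemma 2.4(c) gives
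$$E\Big|\delta\sum_if(\bar Y_i-x)\big(e_i-E[e_i\mid\mathcal H_i]\big)\Big|^2\lesssim\Delta\,h\,\|f\|_\infty^2.\tag{3.5}$$

**Step 3: the bias.** For (i), apply (3.2) with $\gamma=c_0$. Since $1_{\{D_i>h\}}\le((D_i\wedge1)/h)^{1/2}$, Lemma 2.4(c) gives
$$E\,\delta\sum_iK_h(\bar Y_i-x)\Big|\frac{E[e_i\mid\mathcal H_i]}{\Phi_0}-1\Big|\lesssim b+\sup_{|y-x|\le3h}|c(y)-c_0|+(b/h)^{1/2}\to0.$$
Steps 1 and 2 and (3.3) now prove (i).

For (ii), put $f(y)=\exp(-U^2Vc(y)/2)$ and $s'=s\wedge1$. Formula (3.2) with $\gamma=c(X_{t_i})$, together with (2.1), gives
$$\big|E[e_i\mid\mathcal H_i]/\Phi-f(\bar Y_i)\big|\lesssim e^{Cu}\big(b^{s'}+(D_i\wedge1)^{s'}\big).$$
On $[x-h,x+h]$, the function $f$ differs from its Taylor polynomial of degree $p$ by $O(e^{Cu}h^s)$. The weights (3.4) reproduce that polynomial, and $f(x)\ge e^{-Cu}$. By Lemma 2.4(c) and (3.5),
$$R_n=O_P\Big(e^{Cu}\big(h^s+b^{s'}+\Delta h^{-1}\log n+\sqrt{\Delta/h}\big)\Big).$$
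Since $b\le h\le1$, the two middle terms are $\lesssim h^s+\sqrt{\Delta/h}$. Apply (3.3). ∎

This proves Theorem 3.1(i) in two ranges.

- If $s\ge1/2$ and $q\ge2s/(2s+1)$, take $u=1$ and $h=\Delta^{1/(2s+1)}$.
- If $q<\min(s,2s/(2s+1))$, take $h=\Delta^{1/(2s+1)}\vee(b\log n)$ and $u=\kappa\log(1/\Delta)$. For a small constant $\kappa>0$, the term $U^{-q}\asymp(\Delta/\log n)^{q/2}$ dominates.

### 3.2 The case of rough volatility

It remains to treat $s<1/2$ and $q\ge s$. Here the target rate is smaller than the bias bound $b^s$ obtained above. Two effects blur $c$ at scale $b$: $\bar Y_i$ differs from $X_{t_i}$, and $X$ moves while $Z_i$ is being formed. We invert both.

Take $u=\kappa\log(1/\Delta)$, and fix $\chi\in C_c^\infty(-1,1)$ equal to 1 near zero. For $\gamma\in[A^{-1},A]$, define
$$\Gamma_\gamma(\xi)=\frac{e^{-\varsigma^2(\gamma)\xi^2/2}}V\int_0^{2k\delta}v(t)^2\exp\Big(\gamma U\xi\int_0^tv-\frac{\gamma\xi^2t}2\Big)dt,$$
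$$\mathcal K_\gamma(y)=\frac1{2\pi}\int e^{\mathrm i\xi y}\,\frac{\chi(\xi/U)}{\Gamma_\gamma(\xi)}\,d\xi.$$
We have $\Gamma_\gamma>0$ and $\int\mathcal K_\gamma=1$.

Let $\hat\gamma$ be the estimator of Proposition 3.2 with $u=1$ and $h=b\log n$, projected on $[A^{-1},A]$. Then $\hat\gamma-c_0=O_P(\Delta^{s/4})$ on $\{L^x\ge\lambda\}$.

**Proposition 3.3** Let $s<1/2$ and $q\ge s$. In (3.1), take $w_i$ proportional to $\mathcal K_{\hat\gamma}(\bar Y_i-x)$. If $\kappa=\kappa(A,s,r)$ is small enough, then on $\mathcal C(s,r)$ and on $\{L^x\ge\lambda\}$,
$$\hat\sigma_n^2(x)-\sigma^2(x)=O_P\big((\Delta/\log n)^{s/2}\big).$$

*Proof.* Write $f\preceq g$ for $f\lesssim\Delta^{-C\kappa}g$, where the constant $C$ in the exponent does not depend on $\kappa$. Put
$$\eta=\min(\beta/8,\ 1/4-s/2),\qquad h=b\Delta^{-\eta}.$$

**Step 1: the kernel.** As functions of $(\xi/U,\gamma)\in[-1,1]\times[A^{-1},A]$, the exponents in $\Gamma_\gamma$ are polynomials with coefficients $O(u)$. The integrand is nonnegative, so each derivative of $\Gamma_\gamma$ of order $j$ in these variables is $O(u^j\Gamma_\gamma)$. Also $\Gamma_\gamma\ge e^{-Cu}$. Integration by parts gives, for all fixed $j,l,m$,
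$$|\partial_\gamma^j\partial_y^l\mathcal K_\gamma(y)|\preceq b^{-1-l}(1+|y|/b)^{-m}.\tag{3.6}$$
Multiplying $\mathcal K_\gamma$ by $\chi(y/h)$ therefore changes all the quantities below by $O(n^{-10})$. We do so except when taking Fourier transforms. Put
$$S(\gamma)=\delta\sum_i\mathcal K_\gamma(\bar Y_i-x)\Big(\frac{e_i}{\Phi_0}-1\Big),\qquad N(\gamma)=\delta\sum_i\mathcal K_\gamma(\bar Y_i-x).$$
Then $R_n=S(\hat\gamma)/N(\hat\gamma)$.

**Step 2: linearization.** Let $g$ be $c-c_0$ clipped at $\pm A(3h)^s$. Define
$$\tilde M_t=\exp\Big(\mathrm iU\sigma_0\int_0^tv\,dW+\tfrac12c_0U^2V_t\Big),\qquad H(y)=\frac1V\int_0^{2k\delta}v(t)^2\,E\big[\tilde M_t\,g(y+\sigma_0W_t)\big]dt.$$
Then $|H|\preceq h^s$ and $|H(y)-H(y')|\preceq|y-y'|^s$. We claim that every deterministic $\mathcal K$ supported in $[-h,h]$ with $|\mathcal K|\preceq1/b$ satisfies
$$E\Big|\delta\sum_i\mathcal K(\bar Y_i-x)\Big(\frac{e_i}{\Phi_0}-1+\tfrac12U^2V\,H(X_{t_i})\Big)\Big|\preceq b^s\Delta^{\eta/2}.\tag{3.7}$$

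By (3.5), replacing $e_i$ by its conditional mean costs $\preceq\sqrt h$. Now apply (3.2) with $\gamma=c_0$. The drift term is $\preceq b$ for each $i$, so it contributes $\preceq h$ in total.

For the volatility term, restart $W$ at $t_i$ and put $\tilde X_t=X_{t_i}+\sigma_0W_t$. Let $\Theta_i$ be the variable of Lemma 2.5(a) with $j=i$ and $t=2k\delta$. Since $v$ has total variation at most 2,
$$|M_t-\tilde M_t|\preceq\big((\Theta_i/b)\wedge1\big)+b^q.$$
If $|\bar Y_i-x|\le h$ and $D_i\le h$, then $X$ stays within $3h$ of $x$ on the window, and there $c-c_0=g$. Hence, on $\{|\bar Y_i-x|\le h\}$,
$$\big|M_t(c(X_{t_i+t})-c_0)-\tilde M_tg(\tilde X_t)\big|\preceq(D_i\wedge1)^s1_{\{D_i>h\}}+h^s\Big(\big((\Theta_i/b)\wedge1\big)^s+b^q\Big)1_{\{|X_{t_i}-x|\le3h\}}.$$

For the first term, separate the indices according to whether $|X_{t_{i-k}}-x|\le2h$. Markov's inequality and Lemma 2.4(a),(b) bound its contribution by $\preceq b^{-1}\Delta h^{s-1}=b^s(b/h)^{1-s}$.

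By Lemmas 2.4(a) and 2.5(a), the second term contributes $\preceq(h/b)h^sh^{s^2/2}\le b^s\Delta^{s^2/8-2\eta}$. Each of the four contributions is $\preceq b^s\Delta^{\eta/2}$, which proves (3.7).

**Step 3: deconvolution.** Apply Lemma 2.5(b), after normalization, to $\mathcal K_{c_0}(y-x)H(y')$ and to $\mathcal K_{c_0}(y-x)$. Since $\beta/2\ge4\eta$, this and (3.7) give
$$E\big|S(c_0)+\tfrac12U^2VL^xI\big|\preceq b^s\Delta^{\eta/2},\qquad E|N(c_0)-L^x|\preceq\Delta^{\eta/2},\tag{3.8}$$
where
$$I=\int E\mathcal K_{c_0}(y+G-x)\,H(y)\,dy.$$

Take $G$ independent of $W$, and substitute $w=y+\sigma_0W_t$. A Gaussian computation gives
$$\frac1V\int_0^{2k\delta}v(t)^2\,E\big[\tilde M_t\,e^{\mathrm i\xi(G-\sigma_0W_t)}\big]dt=\Gamma_{c_0}(\xi).$$
This cancels the denominator in $\mathcal K_{c_0}$. With $\check\chi(y)=(2\pi)^{-1}\int e^{\mathrm i\xi y}\chi(\xi)\,d\xi$, we obtain
$$I=\int g(w)\,U\check\chi(U(w-x))\,dw.$$
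Since $|g(w)|\le A|w-x|^s$, it follows that $|I|\lesssim U^{-s}$, with no factor $\Delta^{-C\kappa}$.

**Step 4: the pilot estimator.** By (3.6), inequality (3.7) applies to the first two $\gamma$-derivatives of the kernel. Thus
$$E|S'(\gamma)|+E|S''(\gamma)|\preceq(h/b)h^s\le b^s\Delta^{-2\eta}.$$
Since $\sup|S'|\lesssim\int(|S'|+|S''|)\,d\gamma$, we get
$$S(\hat\gamma)-S(c_0)=O_P\big(b^s\Delta^{s/4-2\eta-C\kappa}\big).$$
Also $E\sup|N'|\preceq h/b$, so $N(\hat\gamma)-N(c_0)=O_P(\Delta^{s/4-\eta-C\kappa})$.

Choose $\kappa$ so small that $C\kappa<\eta/4$ in all these bounds. Then (3.8) gives $R_n=O_P(uU^{-s})$ on $\{L^x\ge\lambda\}$. By (3.3), the error is $O_P(U^{-s}+U^{-q})=O_P(U^{-s})$. ∎

This completes the proof of Theorem 3.1(i). At a fixed noise level, the law of the errors need not be known.

**Proposition 3.4** Suppose instead that the errors are i.i.d., independent of $\mathcal F_1$ and centred, with $E\varepsilon_1^4\le A$ and unknown law. Take $\Delta=n^{-1/2}$, and replace $\tau^2$ in the estimators by
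$$\hat\tau^2=\sqrt A\wedge\frac1{2n}\sum_{i=2}^n\big((Y_i-Y_{i-1})^2\wedge\sqrt n\big).$$
Then the bound of Theorem 3.1(i) holds, uniformly also over these laws.

*Proof.* Let $\tau^2=E\varepsilon_1^2$. By (2.1), removing $X$ from a summand of $\hat\tau^2$ changes it by $O(n^{-1/2})$ in $L^1$. The fourth moment bound controls both the truncation bias and the variance, so $E|\hat\tau^2-\tau^2|\lesssim n^{-1/2}$.

The noise factor in $\Phi$ becomes
$$|Ee^{\mathrm iU\varepsilon_1/k}|^{2k}=\exp\big(-U^2\tau^2/k+O(u^2/k)\big).$$
These two changes add $O_P(n^{-1/2}\log n)=o_P(\rho_n)$ to (3.3).

The lemmas use only the independence and second moments of the errors, with $G$ now containing $\bar\varepsilon_i$. In $I$, replace the $k$ errors by Gaussian ones, one at a time. Taylor's formula bounds the total change by a constant times
$$k^{-2}\|\mathcal K_{c_0}'''\|_1\|H\|_\infty\preceq b\,h^s,$$
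which is negligible.

Finally, (3.6) holds also for derivatives in $\tau^2\in[0,\sqrt A]$. On a rectangle, the supremum of a gradient is bounded by the $L^1$ norms of the derivatives of orders one to three. So Step 4 applies to the pair $(\hat\gamma,\hat\tau^2)$. ∎

### 3.3 The lower bound

We now prove Theorem 3.1(ii). Here $\tau^2=n\Delta^2$ and $\tau^2\ge\Delta\ge\delta$. We write $\|\cdot\|$ for the total variation norm and $\varphi_w$ for the $N(0,w)$ density. The constant $\kappa>0$ is small.

**Step 1: reduction to two hypotheses.** Let $p_0>0$ be the probability that the local time of $X_0+W$ at $x$ exceeds $3\lambda$. For each of the three terms of $\rho_n$ we construct two models in $\mathcal C(s,r)$, with observation laws $P_0$ and $P_1$, such that:

- their values of $c(x)$ differ by at least a constant times that term;
- $\limsup\|P_0-P_1\|\le p_0/2$;
- in the first model, $X\to X_0+W$ uniformly in probability.

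This is enough. By Lemma 2.3 and the third property, in the first model $L^x$ converges in law to the Brownian local time. By Lemmas 2.3 and 2.4(d), the statistic $\hat L=\delta\sum_iK_{\sqrt b}(\bar Y_i-x)$ satisfies $\hat L-L^x\to0$ in probability, uniformly over the class.

Any estimator misses one of the two values of $c(x)$ by at least half their distance. The two probabilities of such a miss, each intersected with $\{L^x\ge\lambda\}$, therefore add up to at least
$$P_0(\hat L\ge2\lambda)-\|P_0-P_1\|-o(1)\ge p_0/2-o(1).$$
All the models below have $a=0$.

**Step 2: the term $\Delta^{s/(2s+1)}$.** Take $J=0$ and $h=\Delta^{1/(2s+1)}$. Compare $\sigma=1$ with $\sigma=1+f$, where $f(y)=\kappa h^s\chi((y-x)/h)$.

Let $X$ follow the second model, and put
$$D_t=\int_0^te^{-(t-t')/\Delta}f(X_{t'})\,dW_{t'}.$$
Then $X_t-D_t=X_0+W_t+\Delta^{-1}\int_0^tD_{t'}\,dt'$. By the Itô isometry and Lemma 2.3,
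$$\frac1{\tau^2}\sum_{i=1}^nED_{t_i}^2+\frac1{\Delta^2}\int_0^1ED_t^2\,dt\lesssim\frac1\Delta\,E\int_0^1f(X_t)^2\,dt\lesssim\kappa^2.$$

A shift by a vector $d$ moves the law $N(0,\tau^2I)$ by at most $|d|/\tau$ in total variation. Replacing $X$ by $X-D$ therefore moves the law of the observations by $O(\kappa)$.

For adapted $\theta$, the relative entropy of the law of $W+\int\theta\,dt$ with respect to Wiener measure is at most $\frac12E\int\theta^2dt$ (Föllmer's bound; see Lehec, 2013). By Pinsker's inequality, the law of $X-D$ is within $O(\kappa)$ of that of $X_0+W$. Hence $\|P_0-P_1\|\lesssim\kappa$.

**Step 3: the term $(\Delta/\log n)^{(2-r)/2}$.** Put $U^2=8\Delta^{-1}\log n$ and $\theta=\kappa U^{r-2}$. Choose a real even Schwartz function $f$ whose Fourier transform $\hat f$ equals $-\xi^2/2$ on $[-1,1]$. Let $\nu_0$ and $\nu_1$ be the positive and negative parts of $\theta U^3f(Uz)\,dz$. Both are symmetric, and
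$$\int|z|^r\nu_j(dz)\lesssim\kappa,\qquad\int z^2\nu_j(dz)\lesssim\theta\to0.$$

Compare $(c,\nu)=(1,\nu_0)$ with $(1+\theta,\nu_1)$. In law, the two processes are $X_0+W+Z^j$, where $Z^0$ and $Z^1$ are Lévy processes independent of $W$. Their exponents satisfy
$$\Psi_0(\xi)-\Psi_1(\xi)=\theta U^2g(\xi/U),\qquad g(\xi)=\hat f(\xi)+\xi^2/2,$$
and $g$ vanishes on $[-1,1]$.

The inverse Fourier transform of $g(\xi)e^{-w\xi^2/2}$ has $L^1$ norm $\lesssim w^{-1}e^{-w/4}$. For $w\le1$, this holds because it equals $f*\varphi_w-\varphi_w''/2$. For $w\ge1$, use $\|F\|_1\lesssim\|\hat F\|_2+\|\hat F'\|_2$.

Let $\mu_j$ be the law of $Z^j_\delta$. From
$$e^{\delta\Psi_0}-e^{\delta\Psi_1}=\int_0^\delta(\Psi_0-\Psi_1)\,e^{t\Psi_0+(\delta-t)\Psi_1}\,dt$$
we obtain
$$\|(\mu_0-\mu_1)*\varphi_w\|_1\lesssim\theta\,\delta\,w^{-1}e^{-U^2w/4}.\tag{3.9}$$

Now change the law of the increments of $Z$ one at a time. Given the first $m-1$ increments of $Z$ and the first $m-1$ observations, $W_{t_m}$ is Gaussian with a deterministic variance $v_m$, where
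$$v_1=\delta,\qquad v_{m+1}=\delta+\frac{v_m\tau^2}{v_m+\tau^2}.$$
This sequence increases, and it gains at least $3\delta/4$ per step while $v_m\le\Delta/2$. So $v_m\ge(t_m\wedge\Delta)/2$.

The remaining observations are generated from $X_{t_m}$ by the same kernel before and after the $m$-th change. That change therefore costs at most (3.9) with $w=v_m$. Summing over $m$,
$$\|P_0-P_1\|\lesssim\theta\big(\log n+\Delta^{-1}e^{-U^2\Delta/8}\big)\lesssim\theta\log n\to0.$$

**Step 4: the term $(\Delta/\log n)^{s/2}$.** Take $J=0$ and, by translation, $x=0$. Put
$$\ell^2=\frac\Delta{1000\log n},\qquad c_\pm(y)=1\pm\kappa\,\ell^s\cos(\pi y/\ell).$$
Both models belong to the class, and $c_\pm\in[1/2,2]$. Let $P_y^\pm$ be the law of the observations for the coefficient $c_\pm$ and the starting point $y$. We prove that $\|P_{X_0}^+-P_{X_0}^-\|\to0$.

*(a) Changing the starting point.* If $|y-y'|=O(\ell)$, then $\|P_y^\pm-P_{y'}^\pm\|\to0$. To see this, run two independent solutions until they meet, and let them coincide afterwards. Before they meet, their difference is a continuous martingale whose bracket grows at a rate in $[1,4]$. So they meet within time $O_P(\ell^2)$ and stay $O_P(\ell)$ apart until then. The squared distance between the sampled paths, divided by $\tau^2$, is $O_P(\ell^4/\Delta^2)\to0$.

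*(b) A telescoping sum.* Choose a smooth, real, even function $\hat\alpha(\omega)=\sum_{j\in\mathbb Z}\alpha_je^{\mathrm ij\omega}$ that vanishes on $[-3\pi/8,3\pi/8]$ and satisfies $\hat\alpha(\omega)+\hat\alpha(\omega+\pi)=2$. Then $\alpha_0=1$, the other even coefficients vanish, the odd ones sum to $-1$, and $\alpha_j$ decays faster than any power of $|j|$.

Let $y_0\in2\ell\mathbb Z$ be nearest to $X_0$, and let $X$ be the $c_+$ diffusion started at $y_0$. For odd $j$, the process $X+j\ell$ is a $c_-$ diffusion. Define the signed measures
$$Q_m=\sum_j\alpha_j\,\mathrm{Law}\big((X_{t_i}+j\ell\,1_{\{i>m\}}+\varepsilon_i)_{1\le i\le n}\big),\qquad0\le m\le n.$$
Then $Q_n=0$ and
$$Q_0=P_{y_0}^++\sum_{j\text{ odd}}\alpha_jP^-_{y_0+j\ell}.$$
By (a) and dominated convergence, it suffices to show $\|Q_0\|\to0$. We have
$$\|Q_0-Q_k\|\lesssim\ell\sqrt k/\tau\lesssim\ell/\sqrt\Delta\to0.$$
It remains to prove that
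$$\|Q_{m-1}-Q_m\|\lesssim n^{-2}\qquad\text{for }k<m\le n.\tag{3.10}$$

*(c) Independent signs.* Let $T_0=0$, and let $T_l$ be the first time after $T_{l-1}$ at which $|X-X_{T_{l-1}}|=\ell$. Let $\zeta_l$ be the sign of this step, and put
$$g_l(t)=\zeta_l\,(X_{t\wedge T_l}-X_{t\wedge T_{l-1}}).$$
Seen from $X_{T_{l-1}}$, the coefficient is $1+(-1)^{l-1}\kappa\ell^s\cos(\pi y/\ell)$. This function is even and nonrandom. By the strong Markov property, the $\zeta_l$ are independent fair signs, independent of the family $(g_l,T_l)$. Moreover $X_t=y_0+\sum_l\zeta_lg_l(t)$ and $|g_l|\le\ell$.

Put $M=\lceil100\log n\rceil$. Let $\Omega_m$ be the event that at least $M+1$ of the times $T_l$ lie in $[t_m-\Delta,t_m]$. From any starting point, the exit time $T$ from an interval of length $2\ell$ has mean at most $2\ell^2$. The Markov property then gives $ET^j\le j!\,(2\ell^2)^j$, so $Ee^{T/(4\ell^2)}\le2$. Hence
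$$P(\Omega_m^c)\le2^{M+1}e^{-\Delta/(4\ell^2)}\le n^{-2}.$$

On $\Omega_m$, condition on all the $(g_l,T_l)$ and on all signs except those of the last $M$ steps completed by time $t_m$. Relabel these steps $1,\dots,M$. Then
$$X_{t_i}=z_i+d_i(\zeta),\qquad d_i(\zeta)=\sum_{l=1}^M\zeta_lg_l(t_i),$$
where the $z_i$ are fixed by the conditioning. Also $X_{t_m}=z_m+\ell S$, with $S=\sum_{l\le M}\zeta_l$. For $y\in\mathbb R^{m-1}$ and $j\in\mathbb Z$, put
$$p(y,j)=E_\zeta\Big[1_{\{S=j\}}\prod_{i<m}\varphi_{\tau^2}\big(y_i-z_i-d_i(\zeta)\big)\Big],\qquad\hat p(y,\omega)=\sum_jp(y,j)e^{\mathrm ij\omega}.$$

Let $\zeta'$ be an independent copy of $\zeta$, with sum $S'$. The Cauchy–Schwarz inequality with respect to the density $\prod_{i<m}\varphi_{\tau^2}(y_i-z_i)$ gives
$$\Big(\int|\hat p(y,\omega)|\,dy\Big)^2\le E\exp\Big(\mathrm i\omega(S-S')+\frac1{\tau^2}\sum_{i<m}d_i(\zeta)d_i(\zeta')\Big)\le E\prod_{l=1}^M|\cosh(\theta_l-\mathrm i\omega)|,$$
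where $\theta_l=\tau^{-2}\sum_{i<m}d_i(\zeta)g_l(t_i)$. At most $n\Delta$ indices contribute to $\theta_l$, so $|\theta_l|\le M\ell^2/\Delta\le1/4$.

Now $|\cosh(\theta-\mathrm i\omega)|^2=\sinh^2\theta+\cos^2\omega$. Therefore
$$\int|\hat p(y,\omega)|\,dy\le(3/4)^{M/4}\le n^{-7}\qquad\text{if }\operatorname{dist}(\omega,\pi\mathbb Z)\ge\pi/4.\tag{3.11}$$
For all other $\omega$, the integral is at most 1.

*(d) Proof of (3.10).* Only odd $j$ contribute to $Q_{m-1}-Q_m$. For all of them, the observations after $t_m$ are generated from $X_{t_m}+j\ell$ by the same Markov kernel, namely that of $c_-$. A Markov kernel does not increase the total variation norm. So we may replace these observations by $X_{t_m}+j\ell$, and then condition as in (c).

Write $X_{t_m}+j\ell=z_m+\ell j'$, and let $z$ be the $m$-th observation minus this value. With
$$B_z(j)=\alpha_j\big(\varphi_{\tau^2}(z)-\varphi_{\tau^2}(z+j\ell)\big),$$
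we get
$$\|Q_{m-1}-Q_m\|\lesssim P(\Omega_m^c)+E\,1_{\Omega_m}\sum_{j'}\iint\Big|\sum_jp(y,j'-j)B_z(j)\Big|\,dy\,dz.\tag{3.12}$$

The Fourier series of $B_z$ is
$$\hat B_z(\omega)=\frac1{2\pi}\int e^{\mathrm i\xi z-\tau^2\xi^2/2}\big(\hat\alpha(\omega)-\hat\alpha(\omega+\ell\xi)\big)\,d\xi.$$
It is always $O(1/\tau)$. If $\operatorname{dist}(\omega,\pi\mathbb Z)\le\pi/4$, the integrand vanishes for $|\xi|\le\pi/(8\ell)$. Since $\tau^2\ge\Delta$, we then have $|\hat B_z(\omega)|\lesssim n^{-7}/\tau$.

Combining this with (3.11), Fourier inversion gives, for every $j'$ and $z$,
$$\int\Big|\sum_jp(y,j'-j)B_z(j)\Big|\,dy\lesssim n^{-7}/\tau\le n^{-13/2}.$$
The region $|j'|,|z|\le2n^2$ thus contributes $O(n^{-5/2})$ to (3.12).

Outside this region, a nonzero term either has $|j|>n^2$, or has both $|z|$ and $|z+j\ell|$ larger than $n^2$. The decay of $\alpha_j$ and the Gaussian tails bound the sum of these terms by $O(n^{-2})$. This proves (3.10), and with it Theorem 3.1(ii). ∎

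## 4 Conclusions

The consistency theorem of [S] concerns smooth coefficients and exact observations. For bounded drift, uniformly positive Hölder volatility of any order and Lévy jumps of activity $r<2$, we have determined the exact pointwise minimax rate under Gaussian errors with $n^{-1/2}\le\tau\le1$. Below smoothness $1/2$, the noise does more than reduce the effective sample size to $1/\Delta$: it also hides oscillations of $\sigma^2$ on the scale $(\Delta/\log n)^{1/2}$.

For $\tau<n^{-1/2}$ the upper bound remains valid, but we make no claim that it is optimal. Adaptation to $(s,r)$ and limit distributions are not treated.

## 5 Appendix

**Proof of Lemma 2.3.** For a difference of convex functions $f$, the Meyer–Itô formula (Protter, 1990, Chapter IV) states that
$$f(X_1)-f(X_0)=\int_0^1f'(X_{t-})\,dX_t+\frac12\int\Lambda^yf''(dy)+\sum_{t\le1}\big[f(X_t)-f(X_{t-})-f'(X_{t-})(X_t-X_{t-})\big].$$

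First take $f(w)=1-e^{-|w-y|}$. This function is bounded and 1-Lipschitz. Its second derivative is a point mass 2 at $y$ plus a function with values in $[-1,0]$. A jump of size $|z|\le1$ contributes at least $-z^2/2$ to the last sum, and a larger jump changes $f(X)$ by at most 1. Taking expectations gives $E\Lambda^y\lesssim1$. Consequently $E\int_0^1|g(X_t)|\,dt\lesssim\|g\|_1$ for every $g$.

Next take $f(w)=(w-y)^+-(w-y')^+$, with $y'=y+d$. Compensating the jumps shows that $(\Lambda^y-\Lambda^{y'})/2$ equals $f(X_1)-f(X_0)$, minus a martingale, minus
$$\int_0^1\Big[af'+\int\big(f(\cdot+z)-f-zf'1_{\{|z|\le1\}}\big)\nu(dz)\Big](X_t)\,dt.$$
We have $|f|\le d$ and $\|f'\|_1=\|f'\|_2^2=d$, and also
$$\|f(\cdot+z)-f\|_2^2\le dz^2,\qquad\|f(\cdot+z)-f-zf'\|_1\lesssim z^2\wedge d|z|.$$
So the martingale has variance $O(d)$, and the integral is $\lesssim d+\int(|z|\wedge d)(|z|\wedge1)\,\nu(dz)$ in $L^1$. Dividing by $c$ gives the stated bound. For the last assertion, use $(|z|\wedge d)(|z|\wedge1)\le d^q(|z|^{2-q}\wedge1)$. ∎

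**Proof of Lemma 2.4.** (a) By (2.1), with conditional probability at least $1/2$ the process moves by at most $C\sqrt\delta\le Ch$ during $[t_j,t_{j+1}]$. The sum is therefore at most
$$2E\int_0^11_{\{|X_t-w|\le(1+C)h\}}\,dt\lesssim h.$$

(b) For $R\in[h,1]$, the terms with $R<|X_{t_j}-w|\le2R$ contribute $\lesssim R\cdot tR^{\vartheta-2}$, by (a) and Markov's inequality. Those with $|X_{t_j}-w|>1$ contribute $\lesssim t$. Sum over $R=2^lh$. For $\vartheta=1$ the same argument gives $t\log n$.

(c) If $|X_{t_{i-k}}-w|\le2h$, use (a) and $E[(D_i\wedge1)^\vartheta\mid\mathcal H_{i-k}]\lesssim b^\vartheta$. Otherwise $|X_{t_{i-k}}-w|\le2D_i$, and (b) applies with $t=\Delta$.

(d) For $t\in[t_{i-1},t_i]$,
$$|f_h(\bar Y_i-w)-f_h(X_t-w)|\lesssim h^{-3/2}(D_i\wedge1)^{1/2}\,1_{\{|X_{t_{i-k}}-w|\le h+D_i\}}.$$
Apply (c). The two ends of $[0,1]$ contribute $O(\Delta/h)$. The proof for $X_{t_i}$ is identical. ∎

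**Proof of Lemma 2.5.** (a) The drift contributes $O(t)$ to $\Theta$. By (2.1) and Doob's inequality, the Brownian term has $L^2$ norm $O(\sqrt t\,R^s)$. For the jumps:

- one larger than $b$ occurs with probability $O(tb^{q-2})$;
- the compensator of those with size in $(b,1]$ is $O(tb^{q-1})$;
- the compensated jumps of size at most $b$ have $L^2$ norm $O(\sqrt{tb^q})$.

Since $t\ge b^2$ and $b^{q/2}\lesssim R^{s/2}$, the claim follows.

(b) Put $b'=b\Delta^{-\beta}$, $k'=\lceil nb'^2\rceil$ and $R=b\Delta^{-3\beta}\le\Delta^{1/4}$. Write $F_i=F(\bar Y_i,X_{t_i})$. The indices $i<k'$ contribute $O(b'^2)$. For the others, replacing $F_i$ by $E[F_i\mid\mathcal H_{i-k'}]$ costs $O(b'\sqrt h)$ in $L^2$, by the argument for (3.5). Both errors are $O(h\Delta^\beta)$.

Let $\tilde F_i$ be computed from the same errors and the path $X_{t_{i-k'}}+\sigma_0(W_t-W_{t_{i-k'}})$. We bound $\delta\sum E|F_i-\tilde F_i|$ in two parts.

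- If $|X_{t_{i-k'}}-x|>R$, a nonzero term requires a displacement of at least half that distance. By Lemma 2.4(b), these terms contribute $\lesssim b'^2/R=b\Delta^\beta$.
- By part (a) and Lemma 2.4(a), the remaining terms contribute $\lesssim R(\Delta^{-2\beta}R^{s/2})^s\le b\Delta^{s^2/8-4\beta}=b\Delta^\beta$.

Put $v'=c_0(k'-k)\delta\asymp b'^2$. Integrating out the Brownian increment over $[t_{i-k'},t_{i-k}]$ gives
$$E[\tilde F_i\mid\mathcal H_{i-k'}]=\int\varphi_{v'}(w-X_{t_{i-k'}})\,EF(w+G_1,w+G_2)\,dw.\tag{5.1}$$
Here the law of $(G_1,G_2)$ does not depend on $i$, $EG_1^2\lesssim\Delta$, and $G_1-G_2$ has the law of $G$.

The decomposition $\varphi_1=\sum_{l\in\mathbb Z}\varphi_1K(\cdot-l)$ extends Lemma 2.4(d) to the Gaussian kernel. Changing the range of summation by $O(k')$ indices costs $O(b')$. With Lemma 2.3, this gives
$$E\Big|\delta\sum_{k'\le i\le n-2k}\varphi_{v'}(w-X_{t_{i-k'}})-L^x\Big|\lesssim\Delta^{\beta/2}+(b'+|w-x|)^s.$$
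Finally, $|EF(w+G_1,w+G_2)|\le P(|w+G_1-x|\le h)$. Summing (5.1) over $i$ and integrating in $w$ therefore leaves an error $\lesssim h(\Delta^{\beta/2}+b'^s)\lesssim h\Delta^{\beta/2}$. The main term is $L^x\int EF(y+G,y)\,dy$. ∎

## References

[S] The source paper: a preliminary working paper on threshold kernel estimation of the local volatility in models with Lévy jumps, Theorems 3.4 and 3.7.

Bull, A. D. (2014). Estimating time-changes in noisy Lévy models. *Annals of Statistics* 42, 2026–2057.

Fan, J. and Y. K. Truong (1993). Nonparametric regression with errors in variables. *Annals of Statistics* 21, 1900–1925.

Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. *Journal of Applied Probability* 30, 790–804.

Gloter, A. and J. Jacod (2001). Diffusions with measurement errors, I and II. *ESAIM: Probability and Statistics* 5, 225–260.

Hoffmann, M. (1999). $L_p$ estimation of the diffusion coefficient. *Bernoulli* 5, 447–481.

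Hoffmann, M., A. Munk, and J. Schmidt-Hieber (2012). Adaptive wavelet estimation of the diffusion coefficient under additive error measurements. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48, 1186–1216.

Jacod, J., Y. Li, P. Mykland, M. Podolskij, and M. Vetter (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications* 119, 2249–2276.

Jacod, J. and M. Reiß (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Annals of Statistics* 42, 1131–1144.

Jacod, J. and V. Todorov (2018). Limit theorems for integrated local empirical characteristic exponents from noisy high-frequency data with application to volatility and jump activity estimation. *Annals of Applied Probability* 28, 511–576.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 49, 885–899.

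Mancini, C. and R. Renò (2011). Threshold estimation of Markov models with jumps and interest rate modeling. *Journal of Econometrics* 160, 77–92.

Munk, A. and J. Schmidt-Hieber (2010). Lower bounds for volatility estimation in microstructure noise models. *IMS Collections* 6, 43–55.

Protter, P. (1990). *Stochastic Integration and Differential Equations*. Springer.

Schmisser, E. (2012). Non-parametric estimation of the diffusion coefficient from noisy data. *Statistical Inference for Stochastic Processes* 15, 193–223.

Song, Y. and H. Wang (2017). Central limit theorems of local polynomial threshold estimators for diffusion processes with jumps. arXiv:1702.00907.
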